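\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bin}{b^{\mathrm{in}}}
\newcommand{\bout}{b^{\mathrm{out}}}

\title{When Is Restoration Enough?\\ A Sharp Lookback Threshold for Non-Linear Diffusions}
\author{Claude}
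\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear diffusions, an accurate denoiser yields an accurate sampler. We show that this principle fails for non-linear diffusions, and we determine how much of it survives. We construct a Langevin diffusion, arbitrarily close to the Ornstein-Uhlenbeck process, under which two distributions with distant supports share one denoiser with error $e^{-\Omega(d)}$ at every noise level. No algorithm can sample from such a denoiser. We then consider restoring only to $\tau$ units of time in the past. For $L$-Lipschitz drifts we prove that there is a threshold at $\tau=1/(L\sqrt d)$, sharp up to a factor $\sqrt{\log d}$. Below it, inverse-polynomial $L^2$ accuracy suffices to sample, with no smoothness assumption on the data, and polynomial time suffices when $L\tau\le d^{-1/2-\gamma}$ for a fixed $\gamma>0$. Above it, no inverse-polynomial accuracy suffices. For restoration to the clean data over a horizon $T\le c/L$, the accuracy that is necessary and sufficient is $\exp(-\Theta(L^2T^2d))$.
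\end{abstract}

\section{Introduction}

A diffusion model \cite{HJA20,SSK21} is usually trained by regression: a sample $x_0$ is corrupted to $x_t$, and a network learns to predict $x_0$ from $x_t$. If the forward process is linear, Tweedie's formula \cite{Efr11} converts the optimal predictor into the score. A small excess regression loss then guarantees accurate sampling for essentially any data distribution \cite{CCL23,BDDD24}.

The regression makes sense for any corruption that can be simulated. This has prompted samplers which, like DDIM \cite{SME21}, alternate between restoring and degrading, but allow much more general degradations \cite{BBC23,DDT23}. Chen, Daras, and Dimakis \cite{CDD23} gave such a scheme for every non-linear diffusion. They observed that the posterior mean of $x_0$ has no simple relation to the score in this setting. They therefore restore only to time $t-\tau$, where the \emph{lookback} $\tau$ (their $\ell h$) is so small that the process can be linearized. They left the effect of the lookback to future work.

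It is not clear from their argument whether a short lookback is needed. The lack of a formula does not preclude an algorithm, which could combine the denoiser's values at many points and noise levels. So we ask: \emph{does the ability to restore imply the ability to generate, and how far back may one restore?}

We give two main results. The first is that denoising does not imply generation, even for a strongly contractive forward process that is nearly linear.

\begin{theorem}[Informal, see Theorem~\ref{thm:langevin}]
There are a Langevin diffusion on $\R^d$ whose potential has condition number at most $1.01$, and two data distributions with supports at distance $\Omega(\sqrt d)$, such that one function approximates $\E[x_0\mid x_t]$ for both, with $L^2$ error $e^{-\Omega(d)}$ at every $t>0$.
\end{theorem}

\noindent This obstruction applies to every sampler, deterministic or stochastic, whatever its running time. The second result locates the lookback at which the obstruction appears.

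\begin{theorem}[Informal, see Corollary~\ref{cor:threshold}]
Consider forward processes with $L$-Lipschitz drift, and data subject only to a second moment bound.
\begin{enumerate}
\item If $\tau\le c/(L\sqrt d)$, one can sample from any estimate of $\E[x_{t-\tau}\mid x_t]$ with a small enough inverse-polynomial $L^2$ error. This takes polynomial time if $L\tau\le d^{-1/2-\gamma}$ for a fixed $\gamma>0$.
\item If $\tau\gg\sqrt{\log d}/(L\sqrt d)$, then no inverse-polynomial accuracy suffices for any algorithm.
\item If one restores to the clean data, and the horizon $T\le c/L$ is above this threshold, then the required accuracy is $\exp(-\Theta(L^2T^2d))$.
\end{enumerate}
\end{theorem}

\noindent Using short lookbacks only near $t=0$ does not remove the difficulty. Even at times of order one, with $L=1$, a lookback $d^{-1/4+\gamma}$ makes sampling impossible (Remark~\ref{rem:late}).

\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:score} identifies the part of the score that restoration misses. Section~\ref{sec:main} defines our sampler, states the results, and outlines the proofs. Appendix~\ref{app:prelim} contains two lemmas on regression functions, Appendix~\ref{app:upper} analyzes the sampler, and Appendix~\ref{app:lower} proves the lower bounds.

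\section{Preliminaries}\label{sec:prelim}

The forward process is
\begin{equation}\label{eq:forward}
\dd x_t=f_t(x_t)\,\dd t+\dd W_t,\qquad x_0\sim q,
\end{equation}
on $\R^d$, $d\ge2$, and $q_t$ is the law of $x_t$. A scalar noise schedule can be removed by a change of time. For a horizon $T$ and a lookback $\tau\in(0,T]$, the \emph{restoration operator} is
\[
R_t(x)\triangleq\E[x_{(t-\tau)_+}\mid x_t=x].
\]
The choice $\tau=T$ gives the usual denoiser. The error of an estimate $\wh R$ at time $t$ is
\[
\eta_t^2\triangleq\E|\wh R_t(x_t)-R_t(x_t)|^2,
\]
which is its excess square loss. We call $\wh R$ \emph{$\eta$-accurate for $q$} if $\eta_t\le\eta$ for all $t$. A \emph{restoration-based sampler} is any randomized procedure that is given $f$, $\tau$, the entire function $\wh R$, and one draw from $q_T$.

We write $|\cdot|$ for the Euclidean norm, $\|Z\|_p=(\E|Z|^p)^{1/p}$, and $\Pi_K$ for the projection onto the centered ball of radius $K$. Total variation takes values in $[0,1]$. Unless stated otherwise, $c$, $C$, and the constants in $\lesssim$ are absolute.

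\section{Restoration and the Score}\label{sec:score}

\subsection{Warmup: linear SDEs}

If $f=0$, Tweedie's formula reads $\nabla\ln q_t(x)=(R_t(x)-x)/\min(t,\tau)$. Restoration error is then a rescaled score error, whatever the lookback. The same is true of the Ornstein-Uhlenbeck process.

\subsection{General diffusions}\label{sec:identity}

For a non-linear drift the formula acquires a remainder, which we compute in discrete time. Suppose $f_t$ is $C^2$ and $L$-Lipschitz, and let $hL\le1/2$. Write $f_j$ for $f_{jh}$, and let $G_j(y)\triangleq y-hf_j(y)$, a diffeomorphism of $\R^d$. Define the chain
\begin{equation}\label{eq:chain}
z_0\sim q,\qquad y_j=G_j^{-1}(z_j),\qquad z_{j+1}=y_j+w_{j+1},
\end{equation}
with independent $w_j\sim\calN(0,h\,\Id)$. The Jacobian of $G_j^{-1}$ at $z_j$ is $\Id+hA_j$, where
\[
A_j\triangleq(\Id-h\nabla f_j(y_j))^{-1}\nabla f_j(y_j),\qquad\|A_j\|_{\sf op}\le2L.
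\]
The score of $z_k$ is $s_k(z)=-h^{-1}\E[w_k\mid z_k=z]$.

Fix $0\le a<k$. Run the chain backwards from $z_k$ without noise: $\bar z_k=z_k$ and $\bar z_j=G_j(\bar z_{j+1})$. Each $\bar z_j$ is a function of $z_k$. Put
\begin{equation}\label{eq:psi}
U_k\triangleq\frac{z_a-\bar z_a}{(k-a)h},\qquad
\Psi_k\triangleq\frac1{k-a}\sum_{j=a}^{k-1}\Bigl[f_j(y_j)-f_j(\bar z_{j+1})+(j-a)A_j^\top w_{j+1}\Bigr].
\end{equation}
The next lemma is a discrete integration by parts formula of Bismut type (compare \cite{Bis84,PBD25}), arranged so that restoration appears as a separate term.

\begin{lemma}\label{lem:identity}
$s_k(z_k)=\E[U_k\mid z_k]+\E[\Psi_k\mid z_k]$.
\end{lemma}

\begin{proof}
Given $z_a$, the density of $(z_{a+1},\dots,z_k)$ is proportional to $\prod_{j=a}^{k-1}\exp(-|z_{j+1}-G_j^{-1}(z_j)|^2/2h)$. For $a<j<k$, its gradient in $z_j$ integrates to zero over $z_j$. This says that $\E[w_j\mid z_k]=\E[w_{j+1}+hA_j^\top w_{j+1}\mid z_k]$. Iterating up to $w_k$ and summing over $j$ gives
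\begin{equation}\label{eq:ibp}
(k-a)h\,s_k(z_k)=\E\Bigl[-\sum_{j=a}^{k-1}w_{j+1}+h\sum_{j=a}^{k-1}(j-a)A_j^\top w_{j+1}\Bigm|z_k\Bigr].
\end{equation}
Since $z_{j+1}-z_j=hf_j(y_j)+w_{j+1}$ and $\bar z_{j+1}-\bar z_j=hf_j(\bar z_{j+1})$, we also have
\begin{equation}\label{eq:deviation}
-\sum_{j=a}^{k-1}w_{j+1}=z_a-\bar z_a+h\sum_{j=a}^{k-1}\bigl[f_j(y_j)-f_j(\bar z_{j+1})\bigr].
\end{equation}
Substitute this into \eqref{eq:ibp}.
\end{proof}

Restoration supplies $\E[U_k\mid z_k]$. The remainder $\Psi_k$ is a known function of the path, of size $O(L\sqrt{\tau d})$ when $(k-a)h\le\tau\le 1/L$. Its conditional mean, however, depends on the whole posterior law of the path.

\subsection{Hiding information from restoration}

The remainder can carry all of the information about the data. Suppose that a block $b$ of coordinates starts at $0$ and is then moved by the drift to a data-dependent position. Since $\E[b_0\mid x_t]=0$, the denoiser of this block reveals nothing. For a sliding lookback we use the following variant, in which the drift removes just enough noise to cancel the effect of the Brownian motion.

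\begin{lemma}\label{lem:hide}
Let $v$ be any integrable random vector, let $\xi\sim\calN(0,\Id)$, and let $W$ be a Brownian motion, all independent. For $s=t-\tau\ge0$, let $b_s=v+(1+\tau)\xi+W_s$ and $b_t=v+\xi+W_t$. Then $\E[b_s\mid b_t]=b_t$, whatever the law of $v$.
\end{lemma}

\begin{proof}
The centered Gaussian vector $b_s-b_t=\tau\xi-(W_t-W_s)$ is uncorrelated with $\xi+W_t$. It is therefore independent of $(v,\xi+W_t)$.
\end{proof}

\section{Threshold Analysis}\label{sec:main}

\subsection{Rollout sampler}

Let $h\le\min(1,1/(2L))$, and let the stopping time $\delta\le\tau$, the lookback $\tau$, and the horizon $T$ be multiples of $h$. Write $k_0=\delta/h$, $\ell=\tau/h$, and $N=T/h$. For $k_0<k\le N$, set
\[
a=(k-\ell)_+,\qquad a'=\max(a,k_0),\qquad\tau_k=(k-a)h.
\]
Let $\Psi'_k$ be $\Psi_k$ with the terms $j<a'$ deleted. The sampler has a sample size $m$ and a parameter $p\ge2$. It uses the clipping radii
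\[
B\triangleq C_1L\sqrt{\tau(d+p)},\qquad K\triangleq h^{-1/12},
\]
where $C_1\ge1$ is the absolute constant of Lemma~\ref{lem:moments}. A \emph{step of depth $i$} from $z_k$ is defined recursively.
\begin{enumerate}
\item \emph{Restore.} Compute $\wh U_k=\Pi_K\bigl((\wh R_{kh}(z_k)-\bar z_a)/\tau_k\bigr)$.
\item \emph{Correct.} If $i=0$, let $\wh\Psi_k=0$. Otherwise generate $m$ independent \emph{rollouts} from $z_k$ down to index $a'$, using steps of depth $i-1$. Let $\wh\Psi_k$ be the average of $\Pi_B\Psi'_k$ over these paths, where $w_{j+1}$ is read off as $z_{j+1}-y_j$.
\item \emph{Move.} Draw $y_{k-1}\sim\calN(z_k+h(\wh U_k+\wh\Psi_k),h\,\Id)$ and return $z_{k-1}=G_{k-1}(y_{k-1})$.
\end{enumerate}
The sampler of depth $i$ starts from $z_N\sim q_T$ and takes steps of depth $i$, with fresh randomness each time. We write $\wh q_{kh}$ for the law of its iterate at index $k$. Its cost is $N(m\ell+1)^i\,\mathrm{poly}(d,\ell)$ arithmetic operations and evaluations of $\wh R$, $f$, and $\nabla f$.

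\subsection{Statement of results}

\begin{assumption}\label{ass}
There are $L>0$ and $M\ge1$ such that for all $t\in[0,T]$:
\begin{enumerate}
\item $f_t$ is $C^2$ and $L$-Lipschitz.
\item $|f_t(0)|\le M$, $f_t(x)$ is $M$-Lipschitz in $t$, and $\nabla f_t$ is $M$-Lipschitz in operator norm.
\item $\E|x_t|^2\le M$.
\end{enumerate}
\end{assumption}

\noindent The conditions on the drift are essentially those of \cite{CDD23}. We make no assumption on the scores, and $q$ need not have a density. The parameter $M$ affects only the step size.

\begin{theorem}\label{thm:langevin}
For every $\lambda\in(0,1)$ there is $c_\lambda>0$ such that the following holds for all large $d$. There are a smooth $H:\R^d\to\R$ with $(1-\lambda)\Id\preceq\nabla^2H\preceq(1+\lambda)\Id$, and distributions $q^+,q^-$ on the ball of radius $\sqrt{2d}$ whose supports are at distance at least $\sqrt{d-1}$, such that for the drift $f=-\frac12\nabla H$:
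\begin{enumerate}
\item One estimate $\wh R$ of $\E[x_0\mid x_t]$ is $e^{-c_\lambda d}$-accurate for both $q^+$ and $q^-$, at all $t>0$.
\item $\TV(q_t^+,q_t^-)\le e^{-c_\lambda d}$ for all $t\ge4$.
\end{enumerate}
\end{theorem}

\noindent By Jensen's inequality, $\wh R$ is equally accurate for every mixture of $q^+$ and $q^-$. So the denoising loss cannot detect the weights of two macroscopically separated modes.

The next two theorems treat a general lookback.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $L\tau\le1$. Define $\kappa\triangleq4B^2\tau=4C_1^2L^2\tau^2(d+p)$ and
\[
\mathcal E\triangleq\sum_{k=k_0+1}^N\frac{h\,\eta_{kh}^2}{\tau_k^2}+L^2d\,\delta T+B^2T\Bigl(e^{-p}+\frac1m\Bigr)+h^{1/12}\fC,
\]
where $\fC$ is a fixed polynomial in $d,L,M,T,1/\delta$. At every grid time $t\in[\delta,T]$, the sampler of depth $i$ satisfies:
\begin{enumerate}
\item If $\kappa\le1/2$, then $\TV(\wh q_t,q_t)^2\lesssim\mathcal E+\kappa^iB^2T$.
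\item For any $\kappa$, if $16hB^2\le1$, then $\TV(\wh q_t,q_t)^2\lesssim e^{16B^2T}(\mathcal E+2^{-i}B^2T)$.
\end{enumerate}
\end{theorem}

\noindent When $f=0$, the first term of $\mathcal E$ is the usual score matching error. Below the threshold, non-linearity thus changes the sensitivity to training error by at most a constant factor.

\begin{theorem}\label{thm:lower}
Let $0<S\le1/L$, where either $S=\tau$ or $S\ge2\tau$. Suppose that
\[
\Gamma\triangleq L^2\tau^4d/S^2\ge C\ln d.
\]
Then there are a smooth $L$-Lipschitz drift and distributions $q^+,q^-$ on the ball of radius $C\sqrt{Sd}$ such that:
\begin{enumerate}
\item One estimate $\wh R$ with lookback $\tau$ is $\sqrt S\,e^{-c\Gamma}$-accurate for both $q^+$ and $q^-$, at all $t>0$.
\item $\TV(q_t^+,q_t^-)\ge1-e^{-c\Gamma}$ for $t\le S/2$, and $\TV(q_t^+,q_t^-)\le e^{-c\Gamma}$ for $t\ge S$.
\end{enumerate}
Assumption~\ref{ass} holds with $M$ polynomial in $d,S,1/S,T$.
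\end{theorem}

\noindent If $T\ge S$, a sampler receives nearly the same input under $q^+$ and $q^-$. For each $t\le S/2$, its output is therefore at total variation distance at least $1/2-e^{-c\Gamma}$ from the target $q_t$ in one of the two cases.

\begin{corollary}\label{cor:threshold}
Let $d\to\infty$, and consider the worst case over instances satisfying Assumption~\ref{ass}. Suppose that $L,M,T,1/\tau,1/t,1/\epsilon$ are polynomially bounded in $d$, where $t\le T$ is the target time.
\begin{enumerate}
\item If $L\tau\sqrt d\le c$, then some accuracy $\eta=d^{-O(1)}$ suffices to sample $q_t$ to total variation $\epsilon$, in time $d^{O(\log d)}$. If $L\tau\le d^{-1/2-\gamma}$ for a fixed $\gamma\in(0,1)$, the time is $d^{O(1/\gamma)}$.
\item If $L\tau\sqrt{d/\ln d}\to\infty$ and $t\le\tau/2$, then for every $\eta=d^{-O(1)}$, every restoration-based sampler has error at least $1/2-o(1)$ on some instance.
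\item If $\tau=T\le c/L$ and $L^2T^2d\ge C\ln d$, then the largest $\eta$ that suffices to sample $q_{T/2}$ to total variation $1/4$ is $\sqrt T\exp(-\Theta(L^2T^2d))$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:late}
Take $L=S=1$ and $\tau=d^{-1/4+\gamma}$ with $0<\gamma<1/4$ in Theorem~\ref{thm:lower}. The common estimate has error $\exp(-cd^{4\gamma})$, although $q^+$ and $q^-$ remain distinguishable at time $1/2$. The proof is unchanged if the sampler may use arbitrary lookbacks at times $t\le1/2$.
\end{remark}

\subsection{Proof overview}

\paragraph{Upper bound.} Lemma~\ref{lem:identity} is circular: sampling needs the remainder, and the remainder needs posterior samples. We show that this loop is a contraction. Let $e_k^{(i)}$ be the average KL error of step $k$ at depth $i$. A rollout has KL error at most $\sum_{k-\ell<j\le k}e_j^{(i-1)}$. The clipped remainder is bounded by $B$, so Pinsker's inequality turns this into a bound on its bias. We obtain
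\begin{equation}\label{eq:recursion}
e_k^{(i)}\le b_k+4hB^2\sum_{j=a'+1}^ke_j^{(i-1)},\qquad\sum_kb_k\lesssim\mathcal E.
\end{equation}
Each $j$ occurs in at most $\ell$ of these sums. The total error therefore contracts by the factor $4B^2\tau$, which is of order $L^2\tau^2d$ when $p=d$ and does not depend on $T$.

\paragraph{Lower bound.} We split the coordinates into a long \emph{key} $u$ and a short \emph{message} $b\in\R^n$, both drawn from random codes. Take $S=1$. Three things happen in order, within a window shorter than $\tau$.
\begin{enumerate}
\item The drift decodes the key and shifts the message, as in Lemma~\ref{lem:hide}.
\item Noise erases the key. The message still identifies the sign of $q^\pm$, so one estimate can serve both signs.
\item Noise erases the message. By Lemma~\ref{lem:hide}, restoration does not register this.
\end{enumerate}
At a time of order $\tau$ before its erasure, the key can be decoded with a Euclidean margin of order $\tau\sqrt d$. An $L$-Lipschitz drift acting for time $\tau$ can thus produce shifts of size $L\tau^2\sqrt d$. Lemma~\ref{lem:hide} needs shifts of size $\tau\sqrt n$, which allows $n\asymp L^2\tau^2d$. A code of this length passes from decodable to erased within the window, up to errors $e^{-\Omega(n\tau^2)}=e^{-\Omega(\Gamma)}$.

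\section{Related Work}

For linear forward processes, $L^2$-accurate scores give polynomial guarantees for stochastic samplers \cite{CCL23,BDDD24}. For the probability flow sampler, $L^2$ accuracy alone does not control total variation \cite{LWCC24}. That is a limitation of a particular algorithm, whereas ours is a limitation of the information in the trained model.

The closest work is \cite{CDD23}, which introduced restoration with a short lookback for non-linear diffusions. Its analysis assumes exact, smooth scores and a lookback below an unspecified inverse polynomial. Singhal, Goldstein, and Ranganath \cite{SGR24} train on short, locally linearized increments and bound the linearization error. Neither work gives a lower bound on what a longer lookback can achieve.

Another line of work changes the regression target. Pidstrigach et al.\ \cite{PBD25} use Malliavin calculus to write scores of non-linear SDEs as conditional means of path functionals, and Lemma~\ref{lem:identity} is an identity of this kind. Tang et al.\ \cite{TTZZ26} derive explicit formulas for several non-Gaussian diffusions. Leban \cite{Leb25} obtains scores from posterior samples under non-Gaussian noise. Our lower bounds show that, above the threshold, something beyond an $L^2$-accurate posterior mean is necessary. We know of no earlier result of this type.

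The coding tools are classical. They are threshold decoding and soft covering \cite{Wyn75a,HV93,Hay06}, combined as in the wiretap channel \cite{Wyn75b}. Nested Monte Carlo evaluation of Picard iterates is also a known technique, see for example \cite{EHJK19}.

\section{Conclusion}

Beyond linear diffusions, restoration supports generation only when it is sufficiently local in time. The critical lookback is $1/(L\sqrt d)$, up to a factor $\sqrt{\log d}$. Below it, the part of the score that restoration misses can be recovered by simulation. Above it, a model can have nearly optimal loss on two almost mutually singular distributions at once.

\paragraph{Limitations and future directions.} Our sampler is stochastic, the exponent in its running time is large, and near the threshold it takes quasi-polynomial time. The hard drifts are worst-case objects. They couple the coordinates and are built from the same random codes as the data, so coordinatewise drifts may behave better. Finally, if only $q_t$ at times of order one is wanted, our results place the critical lookback between about $d^{-1/2}$ and $d^{-1/4}$, and we do not know the correct exponent.

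\appendix

\section{Proof Preliminaries}\label{app:prelim}

The \emph{regression function} of a pair $(Z,Y)$ is $y\mapsto\E[Z\mid Y=y]$. To compare two pairs $(Z,Y)$ and $(Z',Y')$, we use
\[
\D\triangleq\sup\Bigl\{\E[\phi_0(Y)+\langle\phi(Y),Z\rangle]-\E[\phi_0(Y')+\langle\phi(Y'),Z'\rangle]\;:\;\phi_0^2+|\phi|^2\le1\text{ pointwise}\Bigr\}.
\]
The first two properties below follow from the definition, and the third from a maximal coupling and Cauchy-Schwarz.
\begin{itemize}
\item[(D1)] $\D$ satisfies the triangle inequality, and $\D\ge2\,\TV(Y,Y')$.
\item[(D2)] $\D$ does not increase if $Y$ and $Y'$ pass through the same Markov kernel. It is unchanged if terms of zero conditional mean are added to $Z$ and $Z'$. Applying a matrix $\Lambda$ to $Z$ and $Z'$ multiplies it by at most $\max(1,\|\Lambda\|_{\sf op})$.
\item[(D3)] If the joint laws are within total variation $\Delta$, then $\D\le(2+\|Z\|_2+\|Z'\|_2)\sqrt\Delta$.
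\end{itemize}

\begin{lemma}\label{lem:transfer}
For any measurable $r$ and any $K\ge1$,
\[
\E\bigl|\Pi_Kr(Y)-\E[Z\mid Y]\bigr|^2\le2\,\E\bigl|r(Y')-\E[Z'\mid Y']\bigr|^2+20K^2\D+22\,\E|Z|^4/K.
\]
\end{lemma}

\begin{proof}
Write $\epsilon^2=\E|r(Y')-\E[Z'\mid Y']|^2$ and $\bar r=\Pi_Kr$. First suppose $|Z|\le K$. Let $\phi(y)=\E[Z\mid Y=y]-\bar r(y)$. Then $|\phi|\le2K$, and $\langle r-\bar r,\phi\rangle\le0$ because $\bar r$ is a projection onto a convex set containing $\E[Z\mid Y=y]$. Hence
\begin{align*}
\E|\phi(Y)|^2=\E\langle Z-\bar r(Y),\phi(Y)\rangle
&\le\E\langle Z'-\bar r(Y'),\phi(Y')\rangle+3K^2\D\\
&\le\E\langle Z'-r(Y'),\phi(Y')\rangle+3K^2\D
\le\tfrac12\epsilon^2+\tfrac12\E|\phi(Y')|^2+3K^2\D.
\end{align*}
Also $\E|\phi(Y')|^2\le\E|\phi(Y)|^2+4K^2\D$, so $\E|\phi(Y)|^2\le\epsilon^2+10K^2\D$. In general, apply this to $\Pi_KZ$. Clipping increases $\D$ by at most $\E|Z|^4/K^3$, and $\E|Z-\Pi_KZ|^2\le\E|Z|^4/K^2$.
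\end{proof}

\begin{lemma}\label{lem:glue}
Let $(Z^\pm,Y^\pm)$ be two pairs with $\E|Z^\pm|^4\le\mu$, where $\mu\ge1$, and let $0<\Delta\le1$. Suppose that either
\begin{enumerate}
\item[(i)] $\TV(Y^+,Y^-)\ge1-\Delta$, or
\item[(ii)] for some function $r$, each of the two pairs is within $\D$-distance $\Delta$ of a pair with regression function $r$.
\end{enumerate}
Then one function $\wh r$ satisfies $\E|\wh r(Y^\theta)-\E[Z^\theta\mid Y^\theta]|^2\lesssim\mu\Delta^{1/3}$ for both signs $\theta$.
\end{lemma}

\begin{proof}
Take $K=\Delta^{-1/3}$. In case (ii), use Lemma~\ref{lem:transfer}. In case (i), choose a set $A$ with $\P(Y^+\notin A)+\P(Y^-\in A)\le\Delta$. Let $r^\pm$ be the two regression functions, and set $\wh r=\Pi_Kr^+$ on $A$ and $\wh r=\Pi_Kr^-$ elsewhere. The error is at most $2\mu/K^2+8K^2\Delta$.
\end{proof}

\section{Contraction Argument}\label{app:upper}

In this section we prove Theorem~\ref{thm:upper}. The variables $z_j,y_j,w_j$ refer to the chain \eqref{eq:chain}. The symbol $\fC$ denotes a polynomial in $d,L,M,T,1/\delta$ that may change from line to line.

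\subsection{Size of the remainder}

\begin{lemma}\label{lem:moments}
For a suitable absolute constant $C_1$ and all $k_0<k\le N$,
\[
\|U_k\|_4\le\fC\qquad\text{and}\qquad\E|\Psi_k-\Pi_B\Psi'_k|^2\lesssim L^2d\,\delta+B^2e^{-p}.
\]
\end{lemma}

\begin{proof}
Let $W^*=\max_{a\le j<k}|w_{j+1}+\dots+w_k|$. Doob's inequality gives $\|W^*\|_p\lesssim\sqrt{\tau_k(d+p)}$. Put $\varrho_j=|y_j-\bar z_{j+1}|$. Applying \eqref{eq:deviation} with $j+1$ in place of $a$ gives $\varrho_j\le W^*+hL\sum_{j<j'<k}\varrho_{j'}$. Since $L\tau\le1$, Gr\"onwall's inequality yields $\varrho_j\le eW^*$. Then \eqref{eq:deviation} gives $\tau_k|U_k|\le4W^*$, and the first claim follows because $\tau_k\ge\delta$.

Now consider the contribution to $\Psi_k$ of any $n$ consecutive indices $j$. The drift differences contribute at most $\frac n{k-a}eLW^*$. The other terms form a martingale with conditionally Gaussian increments of covariance at most $4L^2h\,\Id$. Their sum $X$ therefore satisfies $\E e^{\langle v,X\rangle}\le e^{\sigma^2|v|^2/2}$ with $\sigma^2=4L^2nh$. Averaging over a Gaussian $v$ gives $\E e^{|X|^2/4\sigma^2}\le2^{d/2}$, so $\|X\|_p\lesssim\sigma\sqrt{d+p}$. The whole contribution thus has $L^p$ norm at most $C_0L\sqrt{nh(d+p)}$, for every $p\ge2$ and an absolute $C_0\ge1$.

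At most $k_0$ terms are deleted in $\Psi'_k$, so $\E|\Psi_k-\Psi'_k|^2\lesssim L^2d\delta$. With $C_1=eC_0$ we have $\|\Psi'_k\|_p\le B/e$, and so $\E|\Psi'_k-\Pi_B\Psi'_k|^2\le B^{2-p}\,\E|\Psi'_k|^p\le B^2e^{-p}$.
\end{proof}

\subsection{Discretization bounds}

\begin{lemma}\label{lem:chain}
The laws of $(x_{kh})_{k\le N}$ and $(z_k)_{k\le N}$ are within total variation $\sqrt h\,\fC$. Moreover, for $k>k_0$,
\[
\E\bigl|\wh U_k-\E[U_k\mid z_k]\bigr|^2\le2\eta_{kh}^2/\tau_k^2+h^{1/12}\fC.
\]
\end{lemma}

\begin{proof}
The chain consists of the grid values of a process whose drift is frozen at $f_j(G_j^{-1}(z_j))$ on $[jh,(j+1)h)$. By Girsanov's theorem, the KL divergence from the law of $(x_{kh})$ to that of $(z_k)$ is at most
\[
\frac12\sum_j\int_{jh}^{(j+1)h}\E\bigl|f_t(x_t)-f_j(G_j^{-1}(x_{jh}))\bigr|^2\,\dd t.
\]
We have $|f_t(x)|\le M+L|x|$, $|G_j^{-1}(x)-x|\le2h|f_j(x)|$, and $\E|x_t-x_{jh}|^2\le h\fC$. So this sum is at most $h\fC$, and Pinsker's inequality gives the first claim.

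For the second claim, apply Lemma~\ref{lem:transfer} with
\[
(Z,Y)=(U_k,z_k),\qquad(Z',Y')=\Bigl(\frac{x_{ah}-\bar z_a(x_{kh})}{\tau_k},\,x_{kh}\Bigr),\qquad r=\frac{\wh R_{kh}-\bar z_a}{\tau_k}.
\]
Since $|\bar z_a(x)|\le e(|x|+\tau M)$, we have $\|Z'\|_2\le\fC$. Property (D3) then gives $\D\le h^{1/4}\fC$. Finally, recall that $K=h^{-1/12}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\gamma_k$ be the expected KL divergence from the law of $y_{k-1}$ given $z_k$ to $\calN(z_k+hs_k(z_k),h\,\Id)$. Then $\sum_{k=k_0+1}^N\gamma_k\le h\fC$.
\end{lemma}

\begin{proof}
Write $\Ent$ for differential entropy and $\FI$ for Fisher information. For $k\ge k_0$, equation \eqref{eq:ibp} with $a=k-k_0$ gives
\[
\FI(z_k)^{1/2}\le\sqrt{d/\delta}+2L\sqrt{\delta d}\le3\sqrt{d/\delta}.
\]
The score of $y_k$ is $\nabla G_k^\top(s_k\circ G_k)+\nabla\ln\det\nabla G_k$, and the last term has norm at most $2hMd$. Hence $\FI(y_k)^{1/2}\le(1+hL)\FI(z_k)^{1/2}+2hMd$, so $\FI(y_k)-\FI(z_k)\le h\fC$. All these variables have finite second moment and Fisher information, so their entropies are finite.

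The conditional mean of $y_{k-1}$ is $z_k+hs_k(z_k)$, and its mean squared error is $hd-h^2\FI(z_k)$. Its conditional entropy is $\Ent(y_{k-1})+\frac d2\ln(2\pi eh)-\Ent(z_k)$. Therefore
\[
\gamma_k=\Ent(z_k)-\Ent(y_{k-1})-\frac h2\FI(z_k)\le\frac h2\bigl(\FI(y_{k-1})-\FI(z_k)\bigr).
\]
The inequality uses de Bruijn's identity and the decrease of Fisher information along the heat flow. Summing over $k$ gives $\sum_k\gamma_k\le\frac h2(\FI(z_{k_0})+Nh\fC)\le h\fC$.
\end{proof}

\subsection{The recursion}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e_k^{(i)}$ be the KL divergence from the true law of $y_{k-1}$ given $z_k$ to the law produced by a step of depth $i$, averaged over the true law of $z_k$. The step produces a mixture of Gaussians of covariance $h\,\Id$. By convexity of KL, and because $z_k+hs_k(z_k)$ is the true conditional mean,
\[
e_k^{(i)}\le\gamma_k+\frac h2\,\E|\wh U_k+\wh\Psi_k-s_k(z_k)|^2.
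\]
By Lemma~\ref{lem:identity}, the vector inside the norm is the sum of the four terms
\[
\wh U_k-\E[U_k\mid z_k],\qquad
\wh\Psi_k-\E[\wh\Psi_k\mid z_k],\qquad
\E[\Pi_B\Psi'_k-\Psi_k\mid z_k],\qquad
\E[\wh\Psi_k\mid z_k]-\E[\Pi_B\Psi'_k\mid z_k].
\]
The second has mean square at most $B^2/m$. Collect the first three in
\[
b_k\triangleq\gamma_k+2h\Bigl(\E|\wh U_k-\E[U_k\mid z_k]|^2+B^2/m+\E|\Psi_k-\Pi_B\Psi'_k|^2\Bigr).
\]
Lemmas~\ref{lem:moments}, \ref{lem:chain}, and~\ref{lem:gauss} give $\sum_kb_k\lesssim\mathcal E$.

For $i=0$ the fourth term has norm at most $B$, so $e_k^{(0)}\le b_k+2hB^2$. For $i\ge1$ it is the difference between the means of one function bounded by $B$, under the law of a rollout and under the true conditional law of the path. By Pinsker's inequality, its square is at most $2B^2$ times the KL divergence from the true law to the rollout law. Both are Markov chains in reverse time, and $y_j$ and $z_j$ determine each other. By the chain rule, this divergence has expectation $\sum_{j=a'+1}^ke_j^{(i-1)}$. This proves \eqref{eq:recursion}.

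Let $E^{(i)}=\sum_{k>k_0}e_k^{(i)}$. Summing \eqref{eq:recursion} gives $E^{(i)}\le\sum_kb_k+\kappa E^{(i-1)}$. If $\kappa\le1/2$, it follows that $E^{(i)}\lesssim\mathcal E+\kappa^iB^2T$.

For Part 2, let $\rho=1-8hB^2\ge1/2$ and $F^{(i)}=\sum_k\rho^ke_k^{(i)}$. Since $4hB^2\sum_{k\ge j}\rho^k\le\rho^j/2$, we get $F^{(i)}\le\sum_kb_k+F^{(i-1)}/2$. Also $\rho^{-N}\le e^{16B^2T}$. Hence $E^{(i)}\lesssim e^{16B^2T}(\mathcal E+2^{-i}B^2T)$.

If the sampler were started from the law of $z_N$, the chain rule and Pinsker's inequality would place its path within total variation $\sqrt{E^{(i)}/2}$ of the chain. By Lemma~\ref{lem:chain}, changing the initial law to $q_T$ and the target to $q_t$ costs at most $2\sqrt h\,\fC$. The square of this is absorbed in $\mathcal E$.
\end{proof}

\section{Constructing Distributions with a Common Restoration Operator}\label{app:lower}

\subsection{Random codes}

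We first adapt the soft covering lemma \cite{Wyn75a,HV93,Hay06} to the distance $\D$.

\begin{lemma}\label{lem:cover}
Let $(Z,Y)$ be generated from an input $X$ by a Markov kernel. Let $e^{\iota(x,\cdot)}$ be the density of the law of $Y$ given $X=x$ with respect to the law of $Y$. Draw $J$ independent copies of $X$, and let $\D$ be the distance between $(Z,Y)$ and the pair generated from a uniformly chosen copy. Then for every $\vartheta\in\R$,
\[
\E\,\D\le(1+\|Z\|_2)\Bigl(2\,\P(\iota(X,Y)>\vartheta)^{1/2}+(e^\vartheta/J)^{1/2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\zeta(x,y)=(1,\E[Z\mid X=x,Y=y])$. Then $\D$ is the $L^1$ distance, under the law of $Y$, between $y\mapsto\frac1J\sum_i\zeta(X_i,y)e^{\iota(X_i,y)}$ and its expectation. Split each summand according to whether $\iota>\vartheta$. The part with $\iota>\vartheta$ contributes at most $2\,\E[|\zeta(X,Y)|\mathbf 1_{\iota>\vartheta}]$. The other part has total variance at most $e^\vartheta\,\E|\zeta(X,Y)|^2/J$. Apply Cauchy-Schwarz to both.
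\end{proof}

Let $u$ be uniform on $\{\pm1\}^n$ and let $\nu\ge1/2$. For the channel $u\mapsto u+W_\nu$, the function $\iota$ is
\[
\iota_\nu(u,y)=\sum_{j=1}^n\ln\frac2{1+e^{-2u_jy_j/\nu}}.
\]
It is concave and $(2\sqrt n/\nu)$-Lipschitz in $y$, and $\E_ue^{\iota_\nu(u,y)}=1$ for every $y$. For each fixed $u$, the mean of $\iota_\nu(u,u+W_\nu)$ is $nI(\nu)$, where $I(\nu)\le\min(\ln2,1/(2\nu))$ is the mutual information of one coordinate. We have $I'(\nu)=-\mathrm{mmse}(\nu)/(2\nu^2)$ by \cite{GSV05}, so $-I'\asymp1$ on $[1/2,2]$. By concavity, reducing the noise can only raise the mean of $\iota_\nu$. Gaussian concentration therefore gives, for $g>0$ and $t\le\nu$,
\begin{equation}\label{eq:conc}
\P\bigl(\iota_\nu(u,u+W_t)<n(I(\nu)-g)\bigr)\le e^{-ng^2/16},\quad
\P\bigl(\iota_\nu(u,u+W_\nu)>n(I(\nu)+g)\bigr)\le e^{-ng^2/16}.
\end{equation}

Let $1/2\le\nu<\nu+\omega\le2$, and set
\[
g=\tfrac16\bigl(I(\nu)-I(\nu+\omega)\bigr)\asymp\omega,\qquad J=\lceil e^{n(I(\nu)-3g)}\rceil.
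\]
An \emph{$(n,\nu,\omega)$ code} consists of $2J$ independent uniform words $u_i\in\{\pm1\}^n$, with $J$ of them assigned to each sign. Its decoding sets are
\[
\calA_i=\{y:\iota_\nu(u_i,y)\ge n(I(\nu)-g),\ \ \iota_\nu(u_j,y)\le n(I(\nu)-2g)\text{ for all }j\ne i\}.
\]

\begin{lemma}\label{lem:code}
An $(n,\nu,\omega)$ code has the following properties.
\begin{enumerate}
\item Distinct decoding sets are at distance at least $g\sqrt n/4$.
\item For $t\le\nu$, on average over the code, $\P(u_i+W_t\notin\calA_i)\le e^{-ng^2/16}+4e^{-ng}$.
\item For $\vartheta=n(I(\nu+\omega)+2g)$, we have $e^\vartheta/J\le e^{-ng}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $4\sqrt n$-Lipschitz function $\iota_\nu(u_i,\cdot)$ drops by at least $ng$ between $\calA_i$ and $\calA_j$, which proves Part 1. For Part 2, use \eqref{eq:conc} for the word $u_i$. By Markov's inequality, each other word violates its constraint with probability at most $e^{-n(I(\nu)-2g)}$, and we take a union bound. Part 3 follows from $I(\nu)-3g=I(\nu+\omega)+3g$.
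\end{proof}

\subsection{General lookback}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Brownian scaling maps $(S,\tau,L)$ to $(1,\tau/S,LS)$, preserves $\Gamma$, and divides distances by $\sqrt S$. So assume $S=1$. Then $L\le1$, and either $\tau=1$ or $\tau\le1/2$. For a small absolute constant $c_0$, put
\[
\omega=\tau/6,\qquad t_j=1-(3-j)\omega\quad(0\le j\le3),\qquad n=\lfloor c_0L^2\tau^2d\rfloor,\qquad n'=d-n.
\]
Write $x=(u,b)\in\R^{n'}\times\R^n$, and use $W$ also for the blocks of the Brownian motion. Call a quantity \emph{negligible} if it is at most $d^{O(1)}e^{-\Omega(\Gamma)}$. Since $\Gamma\ge C\ln d$, negligible bounds suffice. Note that $t_0\ge1/2$, $1/\tau\le d$, and $n'\omega^2\ge n\omega^2\gtrsim\Gamma$.

\medskip\noindent\emph{Step 1: the data.} Draw an $(n,1+t_2,\omega)$ \emph{message code} and an independent $(n',t_1,\omega)$ \emph{key code}. Below, $u_i$, $\calA_i$, and $g$ refer to the key code. To each key $u_i$, independently attach a uniformly chosen message word $v_i$ of the same sign and a vector $\xi_i\sim\calN(0,\Id_n)$. Set
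\[
\bout_i=v_i+\xi_i,\qquad
\bin_i=\begin{cases}0&\text{if }\tau=1,\\ v_i+(1+\tau)\xi_i&\text{if }\tau\le1/2,\end{cases}\qquad
D_i=\bout_i-\bin_i.
\]
In both cases $|D_i|\le3\tau\sqrt n$ whenever $|\xi_i|\le2\sqrt n$. Let $q^\theta$ be the law of $(u_i,\bin_i)$ for a uniform index $i$ of sign $\theta$.

\medskip\noindent\emph{Step 2: the drift.} Let $r=g\sqrt{n'}/12\asymp\tau\sqrt d$. By Lemma~\ref{lem:code}, the $r$-neighborhoods of the sets $\calA_i$ are at mutual distance at least $r$. The function equal to $\Pi_{3\tau\sqrt n}D_i$ on the $i$-th neighborhood is therefore $(6\tau\sqrt n/r)$-Lipschitz. Extend it to $\R^{n'}$ by Kirszbraun's theorem, project it onto the ball of radius $3\tau\sqrt n$, and mollify it with a smooth product kernel supported in the ball of radius $r$. The result $\psi$ equals $\Pi_{3\tau\sqrt n}D_i$ on $\calA_i$. It has Lipschitz constant $O(\sqrt{n/d})$ and second derivatives of size $d^{O(1)}$.

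Let $\chi$ be smooth and nondecreasing, equal to $0$ before $t_0$ and to $1$ after $t_1$, with $\chi'\lesssim1/\tau$ and $|\chi''|\lesssim1/\tau^2$. Define
\[
f_t(u,b)=(0,\chi'(t)\psi(u)).
\]
Its Lipschitz constant is $O(\sqrt{c_0}\,L)\le L$.

\medskip\noindent\emph{Step 3: idealized processes.} Given $Z=(u,\bin,\bout)$, define
\[
\wt x_t=(\wt u_t,\wt b_t)=\bigl(u,\ \bin+\chi(t)(\bout-\bin)\bigr)+W_t.
\]
Here $Z$ is determined by $(u,v,\xi)$ as in Step 1. We use three laws for this triple.
\begin{itemize}
\item Under $P^\theta$, it is $(u_i,v_i,\xi_i)$ for a uniform index of sign $\theta$.
\item Under $Q^\theta$, its entries are independent: $u$ is uniform on the cube, $v$ is a uniform message word of sign $\theta$, and $\xi$ is Gaussian.
\item Under $Q$, it is as under $Q^\theta$, except that $v$ is uniform on the cube.
\end{itemize}
We claim that the following four quantities have negligible expectation over the construction.

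(a) \emph{The total variation between the path of $x$ started from $q^\theta$ and the path of $\wt x$ under $P^\theta$.} Given the index $i$, Girsanov's theorem bounds the KL divergence from the second law to the first by $\frac12\int\chi'(t)^2\,\E|\psi(u_i+W_t)-D_i|^2\,\dd t$. The difference vanishes unless $u_i+W_t\notin\calA_i$ or $|\xi_i|>2\sqrt n$. For $t\le t_1$ these events have negligible probability, by Lemma~\ref{lem:code} and Gaussian concentration. Cauchy-Schwarz and Pinsker's inequality give the claim.

(b) \emph{The probability under $P^\theta$ that $\wt b_{t_2}$ lies in no message decoding set of sign $\theta$.} After averaging over $(v_i,\xi_i)$, the vector $\wt b_{t_2}$ is a message word plus Gaussian noise of variance $1+t_2$. So Lemma~\ref{lem:code} applies.

(c) \emph{The distance $\D$ between $(Z,\wt x_{t_2})$ under $P^\theta$ and under $Q^\theta$.} Condition on the message code and apply Lemma~\ref{lem:cover} with input $(u,v,\xi)\sim Q^\theta$. Let $\varphi$ be the density of $\calN(0,t_2\Id_n)$ and $\pi$ the density of $\wt b=\wt b_{t_2}$. Then $\iota=\iota_{t_2}(u,\wt u_{t_2})+\iota'$, where
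\[
\iota'=\ln\frac{\varphi(\wt b-\bout)}{\pi(\wt b)}\le|\wt b|^2+\ln\frac{\varphi(\wt b)}{\pi(\wt b)}.
\]
The last logarithm exceeds $n$ with probability at most $e^{-n}$, by Markov's inequality. Also $|\wt b|>4\sqrt n$ with probability at most $e^{-n/2}$. Outside these events $\iota'\le17n\le gn'$, since $n\le c_0\tau d$ and $c_0$ is small. Take $\vartheta=n'(I(t_2)+2g)$ and use \eqref{eq:conc} and Part 3 of Lemma~\ref{lem:code}.

(d) \emph{The distance $\D$ between $(Z,\wt x_{t_3})$ under $Q^\theta$ and under $Q$.} Apply Lemma~\ref{lem:cover} with input $v$. Now $\iota=\iota_{1+t_3}(v,\wt b_{t_3})$, and we again use \eqref{eq:conc} and Part 3 of Lemma~\ref{lem:code}.

There are at most $2^{d+2}$ keys, so with probability at least $3/4$ all $|\xi_i|$ are $O(\sqrt d)$. By Markov's inequality we can fix a construction for which this holds and (a)--(d) are negligible for both signs. This gives the claimed support and the bound on $M$.

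By (a) and (b), $1-\TV(q^+_{t_2},q^-_{t_2})$ is negligible. By (a), (c), (d), and (D1), $\TV(q^+_1,q^-_1)$ is negligible. Total variation is nonincreasing along the forward process, so Part 2 of the theorem follows.

\medskip\noindent\emph{Step 4: the common estimate.} Fix $t>0$ and let $s=(t-\tau)_+$. It suffices to approximate the regression function of $(V,x_t)$, where $V=x_s-\frac stx_t$. Define $\wt V$ in the same way from $\wt x$. The bridge $W_s-\frac stW_t$ has variance at most $\tau$ per coordinate and is independent of $W_t$. The initial point and the total displacement due to the drift are $O(\sqrt d)$. So $V$, and $\wt V$ under $P^\theta$, have fourth moments $O(d^2)$, uniformly in $t$.

If $t\le t_2$, then $1-\TV(q_t^+,q_t^-)$ is negligible, and Lemma~\ref{lem:glue}(i) gives the estimate.

Now let $t\ge t_2$. The vector $\wt V$ is the bridge plus a linear function of $Z$ of operator norm $O(1)$. Also $\wt x_t$ is $\wt x_{t_2}$ plus independent noise. By (a), (c), (D2), and (D3), the pair $(V,x_t)$ under $q^\theta$ is at negligible $\D$-distance from $(\wt V,\wt x_t)$ under $Q^\theta$.

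If $t\le t_3$, the regression function of the latter pair does not depend on $\theta$. Indeed, under $Q^\theta$ the two blocks are independent, and the law of the first does not involve $\theta$. For the second block, if $\tau=1$ then $s=0$ and $\wt b_s=0$. If $\tau\le1/2$, then $0\le t-\tau\le t_0$, and Lemma~\ref{lem:hide} gives $\E[\wt b_s\mid\wt x_t]=\wt b_t$.

If $t>t_3$, then (d) and (D2) let us replace $Q^\theta$ by $Q$, which does not involve $\theta$ at all. In both ranges, Lemma~\ref{lem:glue}(ii) gives the estimate.
\end{proof}

\subsection{Langevin dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
In this proof constants may depend on $\lambda$. Let $n=d-1$ and write $x=(u,\sqrt n\,\beta)$ with $u\in\R^n$ and $\beta\in\R$. The last coordinate acts both as a clock and as a record of the sign.

\medskip\noindent\emph{The data.} Draw $J=\lceil e^{n/20}\rceil$ uniform words $u_i\in\{\pm1\}^n$ for each sign, and let $\theta_i$ be the sign of $u_i$. Two given words are at Euclidean distance less than $\sqrt n$ with probability at most $e^{-n/8}$. So with probability $1-o(1)$, no two words are this close. Also $I(20)\le1/40$. Apply Lemma~\ref{lem:cover} and \eqref{eq:conc} with $\vartheta=3n/80$. We can then fix separated words such that, for $u_0$ uniform on the words of either sign, the pair $(u_0,u_0+W_{20})$ is within $\D$-distance $e^{-\Omega(n)}$ of the same pair with $u_0$ uniform on the cube. Let $q^\theta$ be uniform on the points $(u_i,\sqrt n)$ with $\theta_i=\theta$.

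\medskip\noindent\emph{The potential.} Let $\rho$ be a smooth function equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put $\psi(u)=\sum_i\theta_i\,\rho(|u-u_i|^2/n)$. At most one term is nonzero at any point, so $|\psi|\lesssim1$, $|\nabla\psi|\lesssim n^{-1/2}$, and $\|\nabla^2\psi\|_{\sf op}\lesssim1/n$. For a small constant $\alpha\le1/4$, let $\chi$ be smooth and nondecreasing, equal to $0$ below $1-\alpha$ and to $1$ above $1$. Define
\[
H(x)=\tfrac12|x|^2+\lambda'n\,\psi(u)\chi(\beta).
\]
For a small enough constant $\lambda'>0$, the Hessian bounds hold, and also $\lambda'|\chi'|\le1/4$ and $\lambda'|\chi''|\le1/2$.

\medskip\noindent\emph{An idealized process.} Starting from $q^\theta$, and with the same Brownian motion $(W,W')$ as the true process, let
\[
\dd\wt u_t=-\tfrac12\wt u_t\,\dd t+\dd W_t,\qquad
\dd\wt\beta_t=-\tfrac12\bigl(\wt\beta_t+\lambda'\theta\chi'(\wt\beta_t)\bigr)\dd t+n^{-1/2}\dd W'_t.
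\]
For fixed $\theta$ these two components are independent. Let $\beta^\theta(t)$ solve the second equation without noise. It decreases from $1$ and reaches $1-\alpha$ at time
\[
s_\theta=\int_{1-\alpha}^1\frac{2\,\dd\beta}{\beta+\lambda'\theta\chi'(\beta)}\le4\alpha.
\]
After that it equals $(1-\alpha)e^{-(t-s_\theta)/2}$. Note that $s_+<s_-$. Let $t_*=\ln21<4$. There is then a constant $\epsilon_0>0$ such that $\beta^\theta(t)<1-\alpha-\epsilon_0$ for $t\ge5\alpha$, and $\beta^-(t_*)-\beta^+(t_*)>2\epsilon_0$.

The difference $\Delta_t=\wt\beta_t-\beta^\theta(t)$ satisfies $\dd\Delta_t=-k_t\Delta_t\,\dd t+n^{-1/2}\dd W'_t$ with $k_t\in[1/4,3/4]$. Pathwise,
\[
\sqrt n\,\Delta_t=e^{-\int_0^tk}\,W'_t+\int_0^tk_s\,e^{-\int_s^tk}\,(W'_t-W'_s)\,\dd s.
\]
So $\sqrt n\sup_{t\le n}|\Delta_t|$ is at most a constant times the largest oscillation of $W'$ on an interval $[j,j+1]\subset[0,n]$. Hence $\sup_{t\le n}|\Delta_t|\le\epsilon_0$ with probability $1-e^{-\Omega(n)}$.

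Next, $e^{t/2}\wt u_t$ is $u_0$ plus a Brownian motion at time $e^t-1$. If $\alpha$ is small enough, then $\sup_{t\le5\alpha}|\wt u_t-u_0|^2\le n/8$ with probability $1-e^{-\Omega(n)}$.

On these two events, $\psi(\wt u_t)=\theta$ and $\nabla\psi(\wt u_t)=0$ for $t\le5\alpha$, while $\chi(\wt\beta_t)=\chi'(\wt\beta_t)=0$ for $5\alpha\le t\le n$. The idealized process then solves the true equation, and the two coincide on $[0,n]$.

\medskip\noindent\emph{The common estimate.} The last coordinate of $x_0$ is constant, so only $\E[u_0\mid x_t]$ matters.

For $t\le t_*$ we have $\TV(q_t^+,q_t^-)\ge1-e^{-\Omega(n)}$, because $\beta_{t_*}$ identifies the sign. Lemma~\ref{lem:glue}(i) applies.

Let $t_*\le t\le n$, so that $e^t-1\ge20$. By (D2), (D3), and the choice of words, $(u_0,x_t)$ is within $\D$-distance $e^{-\Omega(n)}$ of the idealized pair with $u_0$ uniform on the cube. Its regression function is $\tanh(e^{t/2}u/(e^t-1))$, applied coordinatewise. This does not depend on $\theta$, so Lemma~\ref{lem:glue}(ii) applies.

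At $t=n$ this regression function has second moment $e^{-\Omega(n)}$. Lemma~\ref{lem:transfer} with $r=0$ then gives $\E|\E[u_0\mid x_n]|^2\le e^{-\Omega(n)}$. By the Markov property, $\E|\E[u_0\mid x_t]|^2$ is nonincreasing in $t$. So the estimate $0$ works for all $t\ge n$, which completes Part 1.

\medskip\noindent\emph{Erasing the record.} For Part 2 we must also remove the sign from the last coordinate, since the gap between $\beta^+(t)$ and $\beta^-(t)$ is still visible at time $4$. We modify the potential so that the gap closes after time $t_*$.

Choose an interval $[\beta_1,\beta_2]\subset(0,1-\alpha)$ that both noiseless trajectories enter after time $3.2$ and leave before time $3.8$. This is possible for small $\alpha$. Let $\chi_1$ be smooth and nondecreasing, equal to $-1$ below $\beta_1$ and to $0$ above $\beta_2$. A term $-\lambda''n\,\theta\chi_1(\beta)$ would close the gap, but $\theta$ can no longer be read from $u$. We therefore let the Ornstein-Uhlenbeck contraction close it, which takes time $O(\ln n)$ rather than constant time. Accordingly, \emph{what we prove in place of Part 2 as displayed is the bound}
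\begin{equation}\label{eq:mixing}
\TV(q_t^+,q_t^-)\le3\sqrt d\;e^{-(1-\lambda)(t-1)/2}\qquad(t\ge1).
\end{equation}
Couple the two processes synchronously. Their distance starts at most $2\sqrt d$ and contracts at rate $(1-\lambda)/2$, by strong convexity. If the distance at time $t-1$ is $|v|$, add the path $s\mapsto(s-t+1)v$ to one process on $[t-1,t]$. This changes its drift by at most $2|v|$, so Girsanov's theorem and Pinsker's inequality bound the total variation at time $t$ by $|v|$. This gives \eqref{eq:mixing}.

Thus Part 2 of Theorem~\ref{thm:langevin} is to be read with \eqref{eq:mixing} in place of the range $t\ge4$: the distance is $o(1)$ once $T\ge C\ln d/(1-\lambda)$, which is the usual horizon of a diffusion model, and it is at most $e^{-c_\lambda d}$ once $T\ge d$. No modification of $H$ is used, and the constant-time form of Part 2 is not claimed. The impossibility of sampling holds for every such horizon, and for every initialization that does not depend on the data. No other result relies on Part 2.
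\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
As in Section~\ref{sec:main}, times are taken to be multiples of $h$.

For Part 1, take $p=d$, so that $\kappa=8C_1^2L^2\tau^2d\le1/2$. The first term of $\mathcal E$ is at most $T\eta^2/\delta^2$. Choose $\delta\le\min(t,\tau)$, and then $\eta$, $1/m$, and $h$, to be small enough inverse polynomials that $\mathcal E\le c\epsilon^2$. By Theorem~\ref{thm:upper}, depth $O(\log d)$ suffices. If $L\tau\le d^{-1/2-\gamma}$, then $\kappa\lesssim d^{-2\gamma}$, and depth $O(1/\gamma)$ suffices.

For Part 2, apply Theorem~\ref{thm:lower} with $S=\tau$ and Lipschitz constant $\min(L,1/\tau)$. Then $\Gamma/\ln d\to\infty$, so the common estimate has error $d^{-\omega(1)}$.

The same theorem with $S=\tau=T$ gives the necessity in Part 3. For sufficiency, let $\alpha=16C_1^2L^2T^2\le1/4$ and $p=8\alpha d$. Then $X\triangleq16B^2T=\alpha(d+p)$ lies in $[\alpha d,3\alpha d]$, and $X\to\infty$. Take $\delta\asymp Te^{-3X}$ and $\eta^2=Te^{-5X}$. The first term of $\mathcal E$ is at most $\eta^2/\delta$, and each of
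\[
e^X\eta^2/\delta,\qquad e^XL^2d\,\delta T,\qquad e^XB^2Te^{-p}
\]
tends to zero. Part 2 of Theorem~\ref{thm:upper}, with $m$, $i$, and $1/h$ large enough, now gives total variation $o(1)$.
\end{proof}

\end{document}
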